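# A sharp discovery threshold for covariate-assisted testing in sparse Gaussian two-sample and multisample problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Auxiliary statistics can increase the power of large-scale comparisons, but the best way to use them has to be learned from the data. Cai, Sun and Wang proved that an oracle rule can be matched asymptotically when the mixture model is fixed and certain density estimates are consistent. We determine when this is possible for models that change with the number $m$ of tests. The features are independent and Gaussian with known variances, and the primary and auxiliary statistics have fixed dimensions $q$ and $p$. Consider the priors whose non-null effects exceed a fixed positive size, whose null auxiliary means have effective range at most $L$, and whose oracle makes at least $k$ true discoveries on average. Suppose that $L^p\le m^\beta$ for some $\beta<1$. Then oracle power is attainable uniformly, with asymptotic control of the false discovery rate and its marginal version, if and only if $k$ is of larger order than $(L+\sqrt{\log m})^p(\log m)^{(q-1)/2}$. The procedure that attains this threshold controls the false discovery rate at its nominal level for every configuration of means. For a fixed prior it is asymptotically optimal without regularity conditions. It relies on an exhaustive search and is intended as a theoretical construction.

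*Keywords*: Auxiliary covariate; False discovery rate; Metric entropy; Oracle inequality; Sparsity

## 1. Introduction

Comparative studies in genomics and imaging measure very many features under two or more conditions, and usually only a few features differ. The overall level of a feature often indicates whether a difference is plausible. A rule that exploits this indication must learn it from the same data, and there is little to learn from when discoveries are rare. This paper asks how rare they can be.

Our starting point is the covariate-assisted ranking and screening (CARS) method of Cai *et al.* (2019), which pairs each two-sample difference with an independent weighted sum. Their main result, theorem 2, states that CARS has false discovery rate (FDR) and marginal false discovery rate (mFDR) at most $\alpha+o(1)$. It also states that a refined version has $1+o(1)$ times as many expected true discoveries as an oracle who knows the model.

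That theorem has three limitations. First, error control is asymptotic. Second, the model is fixed as $m\to\infty$, so the oracle's discoveries grow in proportion to $m$. Roquain (2019) noted that this excludes sparsity, and asked about uniform FDR control and approximation of the oracle in sparse models. Third, the consistency condition behind optimality is verified only when the non-null $p$-value density vanishes at 1. For two-sided Gaussian tests with effect $\Delta$, the value there is $\mathbb E\exp(-\Delta^2/2)$, which is never 0.

We remove these limitations in the Gaussian model by using a different procedure. We also allow a $q$-dimensional primary statistic and a $p$-dimensional auxiliary statistic. This covers analysis of variance and a fixed number of covariates, two directions raised in section 6 of Cai *et al.* (2019). The problem is governed by

$$d_m(L)=(L+\sqrt{\log m})^p(\log m)^{(q-1)/2},\tag{1.1}$$

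where $L$ is the effective range of the auxiliary means among null features. Suppose that the non-null effects stay away from 0 and that $L^p\le m^\beta$ with $\beta<1$. We show that the oracle can be matched uniformly exactly when its true discoveries are of larger order than $d_m(L)$. With bounded baselines the threshold is $\sqrt{\log m}$ for two samples and $(\log m)^{(N-1)/2}$ for $N$ samples.

Two lines of work are closest. The first obtains finite sample FDR control for learned rules by masking, cross-weighting or adding null samples (Lei and Fithian, 2018; Ignatiadis and Huber, 2021; Yang *et al.*, 2021; Marandon *et al.*, 2024; Zhao and Sun, 2025; Kim and Park, 2026). The second studies sparse sequences without a covariate (Neuvial and Roquain, 2012; Castillo and Roquain, 2020; Abraham *et al.*, 2024). Finite sample validity with covariates is therefore not new. Our contribution is to combine it with a uniform bound on the relative loss of power, and to prove that the number of discoveries required is of the best possible order.

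Section 2 sets up the model. Section 3 gives the procedure and the upper and lower bounds. Sections 4 and 5 discuss related work and open questions. All proofs are in the appendices.

## 2. Primary and auxiliary statistics under sparsity

### 2.1. Constructing the statistics from two or more samples

Suppose that each feature yields $N$ independent Gaussian sample means with known variances, and that we test $q$ linear constraints on their expectations, where $1\le q<N$. Put $p=N-q$. Divide each mean by its standard error, and rotate so that the null hypothesis concerns the first $q$ coordinates. We obtain

$$Z_i=(T_i,S_i)\sim\mathcal N\{(\Delta_i,\eta_i),I_N\},\qquad H_i:\Delta_i=0,\qquad 1\le i\le m,\tag{2.1}$$

with $T_i\in\mathbb R^q$ and $S_i\in\mathbb R^p$. The $Z_i$ are assumed independent given their means.

For equality of two means, $(T_i,S_i)$ is the pair in equation (2.3) of Cai *et al.* (2019). One-way analysis of variance has $p=1$, and a single contrast among $N$ conditions has $q=1$. Throughout, $p$ and $q$ are fixed and $m\ge3$. We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard normal density in the relevant dimension.

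### 2.2. A random-mixture model that may change with $m$

To study power, let the pairs $(\Delta_i,\eta_i)$ be independent draws from a prior $G$, which may depend on $m$. The null and non-null observations have intensities

$$\nu_0(t,s)=m\int_{\Delta=0}\phi(t)\phi(s-\eta)\,dG,\qquad \nu_1(t,s)=m\int_{\Delta\ne0}\phi(t-\Delta)\phi(s-\eta)\,dG .$$

When $\nu_0$ is not identically 0, put $\rho=\nu_1/\nu_0$. A *test* is a Borel function $\psi:\mathbb R^N\to[0,1]$. We write $\nu(\psi)=\int\psi\nu$, and identify a region with its indicator.

The *effective range* $L(G)$ is the smallest integer $L\ge1$ such that

$$m\,G(\Delta=0,\ |\eta|>L)\le d_m(L).$$

It is at most $m$ for every prior, and it does not involve the non-null means. Put $d(G)=d_m\{L(G)\}$.

### 2.3. Problem formulation

For a possibly randomized procedure, let $R$ and $V$ count its rejections and false rejections. Put $\mathrm{TP}=R-V$ and $\mathrm{FDP}=V/\max(R,1)$, and define

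$$\mathrm{FDR}=\mathbb E(\mathrm{FDP}),\qquad \mathrm{mFDR}=\mathbb E(V)/\mathbb E(R),\qquad \mathrm{ETP}=\mathbb E(\mathrm{TP}),$$

with $0/0=0$. As in Cai *et al.* (2019), the benchmark is the largest ETP subject to $\mathrm{mFDR}\le\alpha$ when $G$ is known. We denote it by $k_\alpha(G)$.

## 3. Oracle and data-driven procedures

### 3.1. The oracle as a Neyman–Pearson problem

Any procedure induces the test

$$\psi(z)=m^{-1}\sum_{i=1}^m\mathbb P(H_i\text{ is rejected}\mid Z_i=z),\tag{3.1}$$

which satisfies $\mathbb E(V)=\nu_0(\psi)$ and $\mathrm{ETP}=\nu_1(\psi)$. Conversely, any test can be applied to each feature separately. Hence, with $a=\alpha/(1-\alpha)$,

$$k_\alpha(G)=\max\{\nu_1(\psi):\nu_0(\psi)\le a\nu_1(\psi)\}.$$

Let $\Pi_G(v)=\max\{\nu_1(\psi):\nu_0(\psi)\le v\}$. This function is non-negative, non-decreasing and concave, and

$$\Pi_G\{a\,k_\alpha(G)\}=k_\alpha(G).\tag{3.2}$$

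Indeed, the oracle test is feasible on the left-hand side, and a better feasible test would also satisfy the mFDR constraint. When $\rho$ is defined, the Neyman–Pearson lemma gives

$$\Pi_G(v)=\int_0^\infty\min\{v,\nu_0(\rho>\lambda)\}\,d\lambda.\tag{3.3}$$

### 3.2. Approximating the oracle via a small dictionary

The main step is to show that a short list of regions, chosen in advance, contains a nearly optimal region for every prior.

**Proposition 1.** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $(\varepsilon,p,q)$, with the following property. For all integers $m\ge3$ and $L,v\ge1$ there is a finite family $\mathcal A(\varepsilon,L,v)$ of Borel regions such that

(a) $\log|\mathcal A(\varepsilon,L,v)|\le\varepsilon v+C_\varepsilon d_m(L)$, and

(b) for every $G$ with $L(G)\le L$, some member $A$ satisfies
$$\nu_0(A)\le(1+\varepsilon)v+C_\varepsilon d_m(L),\qquad \nu_1(A)\ge(1-\varepsilon)\Pi_G(v).$$

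*Remark 1.* Nearly all null observations lie within a distance of order $\sqrt{\log m}$ of the set $\{0\}\times\{|s|\le L\}$. The surface area of this neighbourhood has order $d_m(L)$. Thus the cost of describing a good region scales with a surface and not with a volume. For bounded $L$, it has the same order as the expected number of vertices of the convex hull of $m$ standard Gaussian points in $\mathbb R^N$ (Raynaud, 1970).

### 3.3. Bounding the number of false discoveries

For a region $A$, let $R_A$ count the observations in $A$ and let $V_A$ count the null ones. Let $\sigma_A(s)=\int\mathbb I_A(t,s)\phi(t)\,dt$ be the size of $A$ given $S=s$.

The sum $\sum_i\sigma_A(S_i)$ can badly overestimate $V_A$, because even a sparse problem may have many non-null features at some values of $s$. We correct this with the Fourier device of Jin (2008). For an integer $b\ge1$, put

$$h_b(t)=\prod_{j=1}^q\int_{-1}^1(1-|x|)\,e^{b^2x^2/2}\cos(bxt_j)\,dx .$$

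Then $|h_b|\le e^{qb^2/2}$. For $T\sim\mathcal N(\Delta,I_q)$,

$$\mathbb E\,h_b(T)=\prod_{j=1}^q\Big\{\frac{\sin(b\Delta_j/2)}{b\Delta_j/2}\Big\}^2\in\Big[0,\ \min\Big\{1,\frac{4q}{b^2|\Delta|^2}\Big\}\Big],\tag{3.4}$$

and the expectation is 1 when $\Delta=0$.

Put $\Lambda_b=4be^{qb^2}$, $\varepsilon_b=1/(b\Lambda_b)$ and $\gamma=\exp(-\sqrt{\log m})$. A *candidate* consists of integers $b,L,v\in\{1,\dots,m\}$ and a region $A\in\mathcal A(\varepsilon_b,L,v)$. Its penalty and its upper bound for $V_A$ are

$$\mathrm{pen}=\log\frac{|\mathcal A(\varepsilon_b,L,v)|\,\Lambda_b\,2^b\,L(L+1)\,v(v+1)}{\alpha\gamma},\qquad U=\sum_{i=1}^m\sigma_A(S_i)\{h_b(T_i)+1/b\}+\Lambda_b\,\mathrm{pen}.$$

**Proposition 2.** For every configuration of means in model (2.1),

$$\mathbb P(V_A>U\text{ for some candidate})\le\alpha\gamma,\qquad \mathbb E\{\max(V_A-U)_+\}\le\alpha\gamma,$$

where the maximum is over all candidates.

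### 3.4. The data-driven procedure

> *Procedure 1.* Call a candidate admissible if $U\le\alpha(1-\gamma)R_A$. Choose an admissible candidate that maximizes $R_A-U$, breaking ties in a fixed order. Reject $H_i$ when $Z_i$ lies in its region. If no candidate is admissible, reject nothing.

The only inputs are the data and $\alpha$. To state the power guarantee, let $w(s)=m\int\phi(s-\eta)\,dG$ be the intensity of the auxiliary statistics. Let $w_\delta(s)$ be the same integral restricted to $0<|\Delta|<\delta$.

**Theorem 1** (finite sample validity and optimality). Let $\alpha\in(0,1)$ and consider procedure 1 in model (2.1).

(a) For every configuration of means, and under every prior, $\mathrm{FDR}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\alpha)\le\alpha\gamma$. Also $\mathrm{mFDR}\le\alpha$ whenever $\mathbb E(R)\ge1$.

(b) Let $0<\varepsilon\le\alpha/2$ and $\delta>0$. There are constants $\tau=\tau(\alpha,\varepsilon)>0$ and $C^*=C^*(\alpha,\varepsilon,\delta,p,q)$ such that the following holds for all $m$ and $G$. If $k=k_{\alpha-\varepsilon}(G)$ satisfies
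$$k\ge C^*d(G)\qquad\text{and}\qquad\int(w_\delta-\tau w)_+\,ds\le\tau k,\tag{3.5}$$
then $\mathbb P\{\mathrm{TP}\ge(1-\varepsilon)k\}\ge1-\varepsilon$ and $\mathrm{ETP}\ge(1-\varepsilon)k$.

*Remark 2.* The second condition in expression (3.5) limits very small effects. It holds if $mG(0<|\Delta|<\delta)\le\tau k$, or if $G(0<|\Delta|<\delta\mid\eta)\le\tau$ almost surely. Some such condition is needed. If $G$ is a point mass with $|\Delta|=m^{-2}$, the oracle makes $m$ true discoveries. The data are then asymptotically indistinguishable from the global null, so a procedure with $\mathrm{FDR}\le\alpha$ under that null has $\mathrm{ETP}\le\{\alpha+o(1)\}m$.

In two standard settings the small difference between the levels $\alpha$ and $\alpha-\varepsilon$ costs nothing.

**Corollary 1.** Suppose that either

(a) $G$ is fixed and $G(\Delta\ne0)>0$, or

(b) $G$ varies with $m$, $k_\alpha(G)/d(G)\to\infty$, and all non-null effects satisfy $|\Delta|\ge\delta\sqrt{\log m}$ for a fixed $\delta>0$.

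Then procedure 1 has $\mathrm{FDR}\le\alpha$ for all $m$, $\mathrm{mFDR}\le\alpha$ for large $m$, and $\mathrm{ETP}/k_\alpha(G)\to1$.

For $p=q=1$, part (a) gives the validity and optimality asserted in theorem 2 of Cai *et al.* (2019), with no consistency conditions and no $o(1)$ excess in the error rates.

### 3.5. A matching lower bound

**Theorem 2.** Fix $\alpha,\beta\in(0,1)$ and $K<\infty$. There are $\varepsilon,\delta>0$ such that the following holds for all large $m$ and all integers $1\le L\le m^{\beta/p}$. There is a finite set $\mathcal G$ of priors, each satisfying

$$L(G)\le L,\qquad k_\alpha(G)\ge Kd_m(L),\qquad G(0<|\Delta|<\delta\sqrt{\log m})=0,\qquad G(\{0\})=1-o(1),$$

for which no procedure has either of these properties:

(a) $\mathrm{mFDR}\le\alpha+\varepsilon$ and $\mathrm{ETP}\ge(1-\varepsilon)k_\alpha(G)$ for all $G\in\mathcal G$;

(b) $\mathrm{FDR}\le\alpha+\varepsilon$ and $\mathbb P\{\mathrm{TP}\ge(1-\varepsilon)k_\alpha(G)\}\ge1-\varepsilon$ for all $G\in\mathcal G$.

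Under these priors all $N$ mean vectors are sparse, which is the situation that motivated CARS. The two theorems together give the threshold.

**Corollary 2** (sharp threshold). Fix $\alpha,\beta\in(0,1)$ and $\delta>0$. Let $k_m>0$, and let $1\le L_m\le m^{\beta/p}$ be integers. Define

$$\mathcal G_m=\{G:\ L(G)\le L_m,\ \ G(0<|\Delta|<\delta)=0,\ \ k_\alpha(G)\ge k_m\}.$$

There is a sequence of procedures with

$$\mathrm{FDR}\le\alpha+o(1),\qquad\mathrm{mFDR}\le\alpha+o(1),\qquad\mathrm{ETP}\ge\{1-o(1)\}k_\alpha(G)$$

uniformly over $\mathcal G_m$ if and only if $k_m/d_m(L_m)\to\infty$. In that case procedure 1, run at a suitable level $\alpha_m\to\alpha$, has these properties.

## 4. Connections with existing work

### 4.1. Power theory with covariates

Durand (2019) proved asymptotic optimality of learned weights for a fixed number of groups, and Cao *et al.* (2022) treated ordered auxiliary information. Chakraborty *et al.* (2026) computed the limiting power of masking methods with a learned signal direction and a fixed non-null proportion. The closest non-asymptotic power results that we know are those of Marandon *et al.* (2024). They use a sample of nulls, and bound the loss of average power by additive terms involving a Vapnik–Chervonenkis dimension or a density estimation error.

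Theorem 1 instead bounds the relative loss, so it remains informative when the oracle finds a vanishing fraction of the signals. It needs no knowledge of the null law of the covariate. We know of no earlier matching upper and lower bounds for this problem. The question of when an oracle can be imitated is in the spirit of Roquain and Verzelen (2022), who considered an unknown null distribution.

### 4.2. The choice of benchmark

Nie and Wu (2023) showed that compound rules can outperform the mFDR oracle when only FDR is constrained. A comparison of ETP under that constraint can be uninformative in sparse models. Rejecting everything with probability $\alpha$ controls FDR and finds a fraction $\alpha$ of all signals on average. This is why part (b) of theorem 2 measures power in probability.

### 4.3. Sources of the techniques

Selecting a region by a simultaneous confidence bound follows Genovese and Wasserman (2004) and Katsevich and Ramdas (2020). Scott *et al.* (2009) used penalized union bounds for FDR with labelled data.

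The cells in the proof of proposition 1 are motivated by cap coverings of convex bodies (Bárány and Larman, 1988; Arya *et al.*, 2022). We build them from the logarithmic Laplace transform of a log-concave measure, using the volume argument of Klartag (2006) and the self-concordance observed by Bubeck and Eldan (2015). The lower bound applies Assouad's method in the very sparse regime of Ingster (1997) and Donoho and Jin (2004), where only extreme observations carry information.

## 5. Discussion

In the Gaussian model with separated effects, the possibility of learning the oracle is decided by comparing its discoveries with $d_m(L)$. Each further auxiliary coordinate multiplies the requirement by $L+\sqrt{\log m}$. Several questions remain.

(a) *Can a practical algorithm reach the threshold?* Procedure 1 searches a large dictionary and its constants are very large. Our upper bound says nothing about the kernel implementation of CARS.

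(b) *How fast does the loss vanish above the threshold?* We have identified when it tends to 0, but not its optimal rate.

(c) *What changes with unknown variances, non-Gaussian errors or dependence?* Proposition 2 uses only the conditional law of the primary statistics given the auxiliary ones. Proposition 1 relies on the Gaussian form of both.

## Appendix A: Proofs of main theorems

Auxiliary notation is local to each proof.

### A.1. Proof of theorem 1

#### A.1.1. Proof of part (a)

The selected candidate satisfies

$$V\le\alpha(1-\gamma)R+\max(V_A-U)_+,$$

and this also holds when nothing is selected. By proposition 2, $\mathrm{FDP}\le\alpha(1-\gamma)$ outside an event of probability at most $\alpha\gamma$. This proves the first two claims. Taking expectations gives $\mathbb E(V)\le\alpha(1-\gamma)\mathbb E(R)+\alpha\gamma$, which proves the third.

#### A.1.2. Proof of part (b)

Constants implied by $O(\cdot)$ depend only on $\alpha$. Put $\zeta=1/b+\tau+q/(b\delta)^2$. We first choose $\tau$ and $b$ to make $\zeta$ a sufficiently small multiple of $\varepsilon$, and then choose $C^*$ large in terms of $b$. Since $m\ge k\ge C^*$, we may assume that $b\le m$ and $\gamma\le1/b$.

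Let $a'=(\alpha-\varepsilon)/(1-\alpha+\varepsilon)$, $v=\min(\lceil a'k\rceil,m)$ and $L=L(G)$. Equation (3.2) gives $\Pi_G(a'k)=k$. The total null mass is at most $m$, so $\Pi_G(v)\ge k$. Proposition 1 supplies a candidate $(b,L,v,A)$ with

$$\nu_0(A)\le a'k+O(k/b),\qquad\nu_1(A)\ge(1-1/b)k,$$

$$\Lambda_b\,\mathrm{pen}\le v/b+C_b\{d(G)+\log(v+1)\}=O(k/b).$$

Here $C_b$ depends only on $(b,\alpha,p,q)$.

By concavity, $\Pi_G\{\nu_0(A)\}=O(k)$. Both $A$ and the test $(t,s)\mapsto\sigma_A(s)$ have null mass $\nu_0(A)$. Therefore $\nu_1(A)=O(k)$ and $\int\sigma_Aw=O(k)$. Condition (3.5) now gives $\int\sigma_Aw_\delta=O(\tau k)$. By equation (3.4),

$$\mathbb E(U)\le\nu_0(A)+\int\sigma_Aw_\delta+\Big\{\frac{4q}{(b\delta)^2}+\frac1b\Big\}\int\sigma_Aw+\Lambda_b\,\mathrm{pen}\le\nu_0(A)+O(\zeta k).$$

Both $R_A$ and $U$ are sums of independent terms, with variances $O(e^{qb^2}k)$. For large $C^*$, Chebyshev's inequality shows that, with probability at least $1-1/b$,

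$$R_A\ge\nu_0(A)+\nu_1(A)-k/b,\qquad U\le\nu_0(A)+O(\zeta k).$$

On this event,

$$\alpha(1-\gamma)R_A-U\ge\{\alpha-(1-\alpha)a'-O(\zeta)\}k\ge\{\varepsilon-O(\zeta)\}k>0 .$$

The candidate is thus admissible, and it has $R_A-U\ge\{1-O(\zeta)\}k$. The selected candidate has at least as large a value of $R_A-U$. By proposition 2, that value is a lower bound for TP except with probability $\alpha\gamma$. Hence $\mathrm{TP}\ge\{1-O(\zeta)\}k$ with probability at least $1-2/b$, and both conclusions follow. ∎

### A.2. Proof of theorem 2

The construction has two constants, $W\ge8$ and $B\ge1$, which will be fixed in that order before $m\to\infty$. Until then, $c$ and $C$ denote positive constants depending only on $(\alpha,\beta,p,q)$.

#### A.2.1. The priors

Let $\mathcal C$ be the set of non-zero points of the lattice $\{0\}\times6\sqrt{\log m}\,\mathbb Z^p$ that have norm at most $L$, and put $m_1=m^{(1-\beta)/2}$. If there is no such point, take $\mathcal C=\{0\}$ and $m_1=m$ instead. In both cases $|\mathcal C|\asymp(1+L/\sqrt{\log m})^p$ and $|\mathcal C|\le m^\beta$.

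Define $u$ by $m_1\phi(u)/u=B$. For large $m$ we have $c\sqrt{\log m}\le u\le\sqrt{2\log m}$.

Let $\mathcal E$ be a maximal $(W/u)$-separated set of unit vectors in $\mathbb R^N$ with first coordinate at least $1/2$. Then $\mathcal E\cup(-\mathcal E)$ is also $(W/u)$-separated. Index the pairs $(o,e)\in\mathcal C\times\mathcal E$ by $j=1,\dots,n$, so that

$$n\asymp|\mathcal C|(u/W)^{N-1}\asymp d_m(L)/W^{N-1}.$$

For $\omega\in\{-1,1\}^n$, assign the following masses:

- mass $m$ at the origin;
- mass $m_1$ at each non-zero $o\in\mathcal C$;
- mass $m_1e^{-15u^2/32}$ at each point $o_j+\tfrac34\omega_jue_j$.

The total is $m\{1+o(1)\}$. Multiply by a factor $\vartheta=1-o(1)$, which does not depend on $\omega$, to obtain $mG_\omega$. The non-null atoms have $|\Delta|\ge3u/8$. These priors therefore have all the stated properties, except possibly the bound on $k_\alpha$, which is checked below.

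The null intensity $\nu_0$ is common to all $\omega$. Centre $o$ contributes $\nu_0^o(z)=\vartheta m_1\phi(z-o)$ to it. The atom $(j,\pm)$ has intensity

$$\nu_{j\pm}=\nu_0^{o_j}\,e^{3x_{j\pm}/4},\qquad x_{j\pm}(z)=u\langle z-o_j,\pm e_j\rangle-u^2 .$$

Under $\nu_0^{o_j}$, the coordinate $x=x_{j\pm}$ has intensity

$$\vartheta B\exp\{-x-x^2/(2u^2)\},\tag{A.1}$$

and the component $y$ of $z-o_j$ orthogonal to $e_j$ is independent and standard normal.

#### A.2.2. Three properties

*(i) Neighbouring priors are hard to distinguish.* By expression (A.1),

$$\int\min(\nu_{j\pm},\nu_{j\pm}^2/\nu_0)\le B\int\min(e^{3x/4},e^{3x/2})e^{-x}dx=6B .$$

Suppose that $\omega$ and $\omega'$ differ in one coordinate, and let $f_\omega$ and $f_{\omega'}$ be the densities of one observation. The inequality $(\sqrt{r+x}-\sqrt r)^2\le\min(x,x^2/r)$ gives $\int(\sqrt{f_\omega}-\sqrt{f_{\omega'}})^2\le12B/m$. By Le Cam's inequality, the integral of the minimum of the two joint densities of $m-1$ observations is at least $\tfrac12(1-6B/m)^{2m}\ge c_B>0$. The tests (3.1) induced by any one procedure therefore satisfy

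$$1-\psi_\omega(z)+\psi_{\omega'}(z)\ge c_B\quad\text{for all }z.\tag{A.2}$$

*(ii) Power is limited.* Fix $o$, and let $\rho^o$ be the sum of $\exp(3x_{j,\omega_j}/4)$ over the indices with $o_j=o$. If $z=o+re'$ with $|e'|=1$ and $r\ge u/2$, the term with direction $e$ is at most

$$\exp\{\tfrac34u(r-u)-\tfrac3{16}u^2|e-e'|^2\}.$$

The points $ue$ are 1-separated, so $\rho^o\le Ce^{3u(r-u)/4}$ on the sphere of radius $r$. By convexity this also holds inside the sphere. Moreover,

$$\nu_0^o(|z-o|>r)\le Cm_1r^{N-2}e^{-r^2/2}\le CBu^{N-1}e^{-u(r-u)} .$$

At $r=u/2$ the last bound exceeds the whole mass of $\nu_0^o$. Hence $\nu_0^o(\rho^o>\lambda)\le CBu^{N-1}\lambda^{-4/3}$ for every $\lambda>0$. Apply formula (3.3) to each centre and sum by Hölder's inequality. For every $\omega$ and every test, this gives

$$\nu_1(\psi)\le C(BW^{N-1}n)^{3/4}\nu_0(\psi)^{1/4}.$$

In particular,

$$\nu_0(\psi)\le2a\nu_1(\psi)\quad\Longrightarrow\quad\nu_1(\psi)\le CBW^{N-1}n.\tag{A.3}$$

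*(iii) Each sign matters on its own region.* For fixed $\lambda>0$, define $x_0$ by $e^{3x_0/4}=2\lambda$, and put

$$\mathcal K_{j\pm}(\lambda)=\{x_0\le x_{j\pm}\le x_0+1,\ |y|\le1\}.$$

For large $m$ this set lies within distance 2 of $o_j\pm ue_j$, so the $2n$ sets are disjoint. We claim that, for large $m$,

$$\nu_0\{\mathcal K_{j\pm}(\lambda)\}\ge cB\lambda^{-4/3},\tag{A.4}$$

and that on $\mathcal K_{j\pm}(\lambda)$

$$\nu_{j\pm}>\lambda\nu_0,\qquad\sum_{(i,\varsigma)\ne(j,\pm)}\nu_{i\varsigma}\le C\lambda e^{-cW^2}\nu_0.\tag{A.5}$$

Inequality (A.4) follows from expression (A.1). For inequalities (A.5), note that $\nu_0^{o_j}\to\infty$ uniformly on the set. Atoms belonging to other centres, including the origin when $o_j\ne0$, are at distance at least $3\sqrt{\log m}$. They contribute $o(1)$ in total. Another direction at the same centre, at distance $r/u$ from $\pm e_j$, has $r\ge W\ge8$. Its coordinate is at most $x_{j\pm}-3r^2/8+r\le x_{j\pm}-r^2/4$. Summing over the separated directions proves the claim.

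#### A.2.3. Proof of part (a)

Write $k_\omega=k_\alpha(G_\omega)$, and let $\rho_\omega$ be the intensity ratio. The union of the sets $\mathcal K_{j,\omega_j}(1/a)$ satisfies the mFDR constraint. Together with results (A.3)–(A.5), this gives

$$cBn\le k_\omega\le CBW^{N-1}n .$$

Let $\lambda_\omega=\inf\{\lambda\ge0:\nu_0(\rho_\omega>\lambda)\le ak_\omega\}$. Equations (3.2) and (3.3) yield

$$\int(\rho_\omega-\lambda_\omega)_+\nu_0=(1-a\lambda_\omega)k_\omega,\tag{A.6}$$

so $\lambda_\omega\le1/a$. Property (iii) gives $\nu_0(\rho_\omega>\lambda)\ge cBn\lambda^{-4/3}$ for fixed $\lambda$ and large $m$. Hence $\lambda_\omega\ge\lambda_0$, where $\lambda_0$ is a small constant multiple of $W^{-3(N-1)/4}$.

Now fix $W$ so large that the factor $C\lambda e^{-cW^2}$ in expression (A.5), at $\lambda=2/a$, is at most $\lambda_0/2$. Then fix $B$ so large that $k_\omega\ge Kd_m(L)$. From here on, constants may depend on $W$ and $B$.

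Define the regret of a procedure by

$$\mathcal R_\omega=\int\{\mathbb I(\rho_\omega>\lambda_\omega)-\psi_\omega\}(\rho_\omega-\lambda_\omega)\nu_0 .$$

The integrand is non-negative. Write $\mathcal K_{j\pm}=\mathcal K_{j\pm}(2/a)$. We have $\rho_\omega-\lambda_\omega\ge\lambda_0$ on $\mathcal K_{j,\omega_j}$, and $\lambda_\omega-\rho_\omega\ge\lambda_0/2$ on $\mathcal K_{j,-\omega_j}$. Therefore

$$\mathcal R_\omega\ge\frac{\lambda_0}2\sum_{j=1}^n\Big\{\int_{\mathcal K_{j,\omega_j}}(1-\psi_\omega)\nu_0+\int_{\mathcal K_{j,-\omega_j}}\psi_\omega\nu_0\Big\}.$$

In the $j$th term, pair each $\omega$ with its neighbour in coordinate $j$. By inequalities (A.2) and (A.4), the average of $\mathcal R_\omega$ over $\omega$ is at least $cn$.

Suppose that property (a) holds. Put $a_\varepsilon=(\alpha+\varepsilon)/(1-\alpha-\varepsilon)$, which is at most $2a$ for small $\varepsilon$. Then $\mathbb E(V)\le a_\varepsilon\mathrm{ETP}$, and results (A.6) and (A.3) give

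$$\mathcal R_\omega\le(1-a\lambda_\omega)(k_\omega-\mathrm{ETP})+\lambda_\omega(a_\varepsilon-a)\mathrm{ETP}\le C\varepsilon n$$

for every $\omega$. This is a contradiction when $\varepsilon$ is small.

#### A.2.4. Proof of part (b)

Suppose that property (b) holds with $\varepsilon\le1/2$. Fix $\omega$ and drop it from the notation. Given the data and any randomization, $\mathrm{TP}-\lambda V$ has variance at most $CR$. Its conditional mean is at most

$$\sum_{i=1}^m\frac{\{\rho(Z_i)-\lambda\}_+}{1+\rho(Z_i)} .$$

By equation (A.6), this sum has mean $(1-a\lambda)k$ and variance at most $k$. Two applications of Chebyshev's inequality show that, with probability $1-o(1)$,

$$\mathrm{TP}-\lambda V\le(1-a\lambda)k+k^{3/4}+k^{1/4}R^{1/2}.$$

If also $\mathrm{TP}\ge(1-\varepsilon)k$, then $k\le2R$. For large $m$ the right-hand side is then at most $(1-a\lambda)\mathrm{TP}+3\varepsilon R$. Since $a\,\mathrm{TP}-V=(1+a)(\alpha R-V)$, we obtain $\alpha-\mathrm{FDP}\le3\varepsilon/\lambda_0$. Thus $\mathbb E(\alpha-\mathrm{FDP})_+\le C\varepsilon$, and the FDR bound implies that $\mathbb E(\mathrm{FDP}-\alpha)_+\le C\varepsilon$.

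Put $\bar R=\lceil\max_\omega k_\omega/(1-\alpha)\rceil\le Ck$. Whenever $R>\bar R$, keep only $\bar R$ of the rejections, chosen uniformly at random. With $R'=\min(R,\bar R)$, the modified procedure has

$$\mathbb E(V')=\mathbb E(\mathrm{FDP}\cdot R')\le\alpha\mathbb E(R')+C\varepsilon k,$$

$$\mathrm{ETP}'\ge\mathbb E\{\min(\mathrm{TP},k)\}-\bar R\,\mathbb E(\mathrm{FDP}-\alpha)_+\ge(1-C\varepsilon)k .$$

It therefore has property (a) with $C\varepsilon$ in place of $\varepsilon$. This is impossible for small $\varepsilon$. ∎

### A.3. Proof of corollary 1

Write $k=k_\alpha(G)$. We first show that, for large $m$ and small $\varepsilon$,

$$k_{\alpha-\varepsilon}(G)\ge(1-C\varepsilon)k,\tag{A.7}$$

with $C$ independent of $m$ and $\varepsilon$. This is trivial if there are no nulls. Otherwise put $\Sigma=\int(\rho-1/a)_+\nu_0$. The region $\{\rho>1/a\}$ satisfies the mFDR constraint, so $\Sigma\le k$.

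It suffices to prove that $\Sigma\ge ck$. Indeed, let $\psi$ be the oracle test and put $\psi_\theta=(1-\theta)\psi+\theta\,\mathbb I(\rho>1/a)$. Then $(1-\theta)k\le\nu_1(\psi_\theta)\le k$ and $\nu_0(\psi_\theta)\le a(1-c\theta)\nu_1(\psi_\theta)$. Taking $\theta=C\varepsilon$ gives inequality (A.7).

In case (a), $\rho$ is continuous, unbounded and independent of $m$. Hence $\Sigma$ is a positive multiple of $m$, and $\Sigma\ge ck$.

In case (b), $\rho(\cdot,s)$ is a positive mixture of functions $e^{\langle\Delta,t\rangle}$ with $|\Delta|\ge\delta\sqrt{\log m}$. Let $x$ range over the $2q$ signed coordinate vectors of length $\sqrt q/(\delta\sqrt{\log m})$. Since $\cosh r\ge1+r^2/2$, the average of $\rho(t+x,s)$ is at least $\tfrac32\rho(t,s)$. The average of $\{\rho(t+x,s)-1/a\}_+$ is therefore at least $\tfrac32\rho(t,s)-1/a$.

Choose $r_0=C\sqrt{\log m}$ with $\nu_0(|t|>r_0)\le1$. Then $\nu_1(|t|>r_0)\le\Sigma+1/a$, and $\phi(t)\le C\phi(t+x)$ for $|t|\le r_0$. Integrating the preceding inequality against $\psi\nu_0$ over $|t|\le r_0$ gives

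$$C\Sigma\ge\tfrac32(k-\Sigma-1/a)-k .$$

Since $k\to\infty$, we again have $\Sigma\ge ck$.

It remains to check condition (3.5) for each small fixed $\varepsilon$. In case (b) it follows at once from inequality (A.7). In case (a), $k_{\alpha-\varepsilon}(G)$ is a positive multiple of $m$, and $d(G)=o(m)$ because $G(|\eta|>L)\to0$ as $L\to\infty$. We can also choose a fixed $\delta$ with $mG(0<|\Delta|<\delta)\le\tau k_{\alpha-\varepsilon}(G)$.

Theorem 1 now gives $\liminf\mathrm{ETP}/k\ge1$. In particular $\mathbb E(R)\ge1$ for large $m$, so $\mathrm{mFDR}\le\alpha$ and hence $\mathrm{ETP}\le k$. ∎

### A.4. Proof of corollary 2

Suppose that $k_m/d_m(L_m)\to\infty$. For each small fixed $\varepsilon$, apply theorem 1 at level $\alpha+\varepsilon$. Condition (3.5) holds throughout $\mathcal G_m$ for large $m$. Both error rates are then at most $\alpha+\varepsilon$, and $\mathrm{ETP}\ge(1-\varepsilon)k_\alpha(G)$. Letting $\varepsilon$ decrease sufficiently slowly proves sufficiency.

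Otherwise $k_m\le Kd_m(L_m)$ along a subsequence, for some $K$. The priors of theorem 2 eventually belong to $\mathcal G_m$ along that subsequence, and part (a) of that theorem proves necessity. ∎

## Appendix B: Proofs of propositions

### B.1. Proof of proposition 1

Write $d=d_m(L)$ and let $\xi>0$ be small. Constants $c$ and $C$ depend only on $(p,q)$, and $C_\xi$ may also depend on $\xi$. We replace the null intensity by a member of a finite net. We then partition $\mathbb R^N$ into cells adapted to that member, and show that unions of cells are nearly optimal and few in number.

#### B.1.1. A net of null intensities

Let $\mathcal F$ consist of the functions $n(s)=\int\phi(s-\eta)\,dH(\eta)$, where $H$ is a measure on $\{|\eta|\le L\}$ with total mass in $[1,2m]$. Choose $D=L+C\sqrt{\log m}$ so that every $n\in\mathcal F$ has $n(s)\le1$ for $|s|\ge D$ and $\int_{|s|>D}n\le1$.

The function $\log n(s)+|s|^2/2$ is convex and $L$-Lipschitz. On $[-D,D]^p$ its absolute value is at most $CD^2$. We use the following theorem of Bronshtein (1976); see also Guntuboyina and Sen (2013). The convex 1-Lipschitz functions from $[-1,1]^p$ to $[-1,1]$ have supremum norm entropy at most $C\epsilon^{-p/2}$ at each scale $\epsilon\in(0,1]$.

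After rescaling, this gives $\mathcal F_\xi\subset\mathcal F$ with $\log|\mathcal F_\xi|\le C_\xi D^p\le C_\xi d$. Every member of $\mathcal F$ is within a factor $e^{\pm\xi}$ of some member of $\mathcal F_\xi$ on $\{|s|\le D\}$.

Given $G$ with $L(G)\le L$, let $H$ be the null part of $mG$ restricted to $|\eta|\le L$, plus a unit atom at 0. The omitted null mass is at most $d$. Let $n\in\mathcal F_\xi$ approximate the corresponding mixture, and put $\mu(t,s)=\phi(t)n(s)$. For every test $\psi$,

$$\mu(\psi)\le e^\xi\{\nu_0(\psi)+1\}+1,\qquad\nu_0(\psi)\le e^\xi\mu(\psi)+1+d.\tag{B.1}$$

#### B.1.2. A local norm

Fix $n\in\mathcal F_\xi$. Put $y=\log n$, $Y=\log\mu$ and $f(s)=y(s)+|s|^2$. Then $\nabla^2f\succeq I$ and $|\nabla f(s)-s|\le L$. Its convex conjugate $f^*$ is smooth, with $\nabla^2f^*\preceq I$ and $|\nabla f^*(x)-x|\le L$. Define

$$F(s)=\log\int\exp\{\langle s,x\rangle-f^*(x)\}\,dx,\qquad g(s)=\nabla^2F(s),\qquad|x|_s^2=x^{\mathsf T}g(s)x .$$

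For $z=(t,s)$, put

$$\Gamma(z)=\mathrm{diag}\{I_q,g(s)\}+\nabla Y(z)\nabla Y(z)^{\mathsf T},\qquad\|x\|_z^2=x^{\mathsf T}\Gamma(z)x .$$

**Lemma 1.** We have $g\succeq I$ and $|\nabla F(s)-s|\le L$. There are constants $c_0\in(0,1]$ and $\kappa\ge1$, depending only on $(p,q)$, such that $\|z'-z\|_z\le c_0$ implies

$$\kappa^{-1}\|\cdot\|_z\le\|\cdot\|_{z'}\le\kappa\|\cdot\|_z,\qquad|Y(z')-Y(z)-\langle\nabla Y(z),z'-z\rangle|\le C\|z'-z\|_z .$$

*Proof.* Let $X$ have the log-concave density $\pi(x)\propto\exp\{\langle s,x\rangle-f^*(x)\}$. Its mean is $\nabla F(s)$, its covariance is $g(s)$ and its mode is $x_0=\nabla f(s)$. It has Gaussian tails, which justifies integration by parts. The identity $\mathbb E\nabla f^*(X)=s$ gives $|\nabla F(s)-s|\le L$. The Fisher information for location is $\mathbb E\nabla^2f^*(X)\preceq I$, so the Cramér–Rao inequality gives $g\succeq I$.

A real log-concave variable $X_1$ satisfies $\mathbb E|X_1|^3\le C(\mathbb EX_1^2)^{3/2}$ (Lovász and Vempala, 2007). The third derivatives of $F$ are the third central moments of $X$. Hölder's inequality therefore gives

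$$|\nabla^3F(s)[x,e,e]|\le C|x|_s|e|_s^2\qquad\text{for all }x,e\in\mathbb R^p .$$

Taking $e=x\ne0$ shows that $\tau\mapsto1/|x|_{s+\tau x}$ is $C$-Lipschitz. If $|x|_s\le c_0$ and $c_0$ is small, then $|x|_{s+\tau x}\le2|x|_s$ for $0\le\tau\le1$. Integrating the bound for general $e$ gives

$$g(s)/2\preceq g(s+x)\preceq2g(s)\qquad\text{when }|x|_s\le c_0.\tag{B.2}$$

Next we compare the mean and the mode, as Johnson and Rogers (1951) did in one dimension. The function $-\langle x-x_0,\nabla\pi(x)\rangle/p$ is a probability density. Under it, $\langle x-x_0,e\rangle^j$ has expectation $(1+j/p)\,\mathbb E\langle X-x_0,e\rangle^j$ for $j=1,2$. The Cauchy–Schwarz inequality then yields

$$\langle\nabla F(s)-\nabla f(s),e\rangle^2\le p(p+2)|e|_s^2 .$$

Combine this at $s$ and $s'$ with inequality (B.2), $g\succeq I$ and $\nabla y=\nabla f-2s$. We find that $|\langle\nabla y(s')-\nabla y(s),e\rangle|\le C|e|_s$ when $|s'-s|_s\le c_0$. Consequently, for $x=(x_1,x_2)\in\mathbb R^q\times\mathbb R^p$ and $\|z'-z\|_z\le c_0$,

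$$|\langle\nabla Y(z')-\nabla Y(z),x\rangle|\le C(|x_1|+|x_2|_s)\le C\min(\|x\|_z,\|x\|_{z'}).$$

With inequality (B.2), this compares the two norms. Integration along the segment from $z$ to $z'$ gives the bound on $Y$. ∎

#### B.1.3. A surface area bound

Let $O=\{s:y(s)>0\}\subset\{|s|\le D\}$. On $O$, define $J\ge1$ by

$$J^2=\det\Big(g+\frac{\nabla y\nabla y^{\mathsf T}}{1+y}\Big)=\det g\,\Big(1+\frac{\nabla y^{\mathsf T}g^{-1}\nabla y}{1+y}\Big).$$

**Lemma 2.** $\int_OJ^{3/2}\,ds\le CD^p$.

*Proof.* Since $g\succeq I$, we have $J^2\ge1+|\nabla y|^2/(1+y)$. Dividing $J^2$ by the fourth root of this lower bound gives

$$J^{3/2}\le\det g+\frac{\det g\cdot\nabla y^{\mathsf T}g^{-1}\nabla y}{(1+y)^{3/4}(1+y+|\nabla y|^2)^{1/4}}.\tag{B.3}$$

The first term integrates to the volume of $\nabla F(O)$, which is at most $CD^p$.

For the second term, let $\tau\in[\tfrac14,\tfrac12]$ and $\Phi_\tau=\nabla F+\tau\nabla y$. Since $\nabla^2y\succeq-I$, its derivative $g_\tau=g+\tau\nabla^2y$ satisfies $g_\tau\succeq g/2$. Thus $\Phi_\tau$ is a diffeomorphism of $\mathbb R^p$. It maps $O$ into the ball of radius $3D$.

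For a positive definite matrix $P$, the quantity $\det P\cdot e^{\mathsf T}P^{-1}e$ is $|e|^2$ times the determinant of the restriction of $P$ to $e^\perp$. It is therefore monotone in $P$. At the cost of a factor $2^{p-1}$, we may replace $g$ by $g_\tau$ in the second term of inequality (B.3).

For $x\in\mathbb R^p$, put $s_\tau=\Phi_\tau^{-1}(x)$ and $r(\tau)=1+y(s_\tau)$. Implicit differentiation gives $r'(\tau)=-\nabla y^{\mathsf T}g_\tau^{-1}\nabla y\le0$, evaluated at $s_\tau$. Change variables by $\Phi_\tau$ and average over $\tau$. The integral of the second term is at most

$$C\int_{|x|\le3D}\ \int_{\{\tau:\,r(\tau)>1\}}\frac{-r'(\tau)}{r(\tau)^{3/4}\{r(\tau)+|\nabla y(s_\tau)|^2\}^{1/4}}\,d\tau\,dx .$$

Let $E(s)$ be $F(s)-\langle x,s\rangle$ minus its minimum over $s$. By strong convexity,

$$0\le E(s_\tau)\le|\nabla F(s_\tau)-x|^2/2\le|\nabla y(s_\tau)|^2/8 .$$

The point $s_{1/4}$ minimizes $y+4E$, so $r(\tfrac14)\le r(\tau)+|\nabla y(s_\tau)|^2$. When its range is non-empty, the inner integral is therefore at most

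$$r(\tfrac14)^{-1/4}\int_0^{r(1/4)}r^{-3/4}\,dr=4 .\qquad∎$$

#### B.1.4. The cells and their number

Let $\mathcal B(z,r)=\{z':\|z'-z\|_z<r\}$ and $M(z)=\mu(z)\{\det\Gamma(z)\}^{-1/2}$. By lemma 1, $\mu$ and $M$ vary by bounded factors on $\mathcal B(z,c_0)$. Hence $\mu\{\mathcal B(z,r)\}\asymp r^NM(z)$ for $r\le c_0$.

Assume that $\xi\le c_0/\kappa$. Put $j_0=\lceil1/\xi\rceil$, and define

$$r_j=\xi(9\kappa^2)^{-j}\quad(1\le j\le j_0),\qquad r_*=r_{j_0}/(4\kappa),\qquad\zeta=r_*/(4\kappa^3).$$

Take a maximal family of disjoint sets $\mathcal B(z_i,\zeta)$; it is countable. By maximality and lemma 1, the sets $\mathcal B(z_i,2\kappa^2\zeta)$ cover $\mathbb R^N$. Assign the points of $\mathcal B(z_i,\zeta)$ to $i$, and each remaining point to the first enlarged set that contains it. This gives a Borel partition into cells $Q$, depending only on $n$ and $\xi$, such that

$$Q\subset\mathcal B(z,r_*)\quad\text{and}\quad\mu(Q)\ge M(z)/C_\xi\qquad\text{for every }z\in Q.\tag{B.4}$$

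Call a cell *light* if $\mu(Q)\le1$, and *heavy* otherwise.

**Lemma 3.** $\sum_Q\min\{\mu(Q),\mu(Q)^{-1/2}\}\le C_\xi d$, and there are at most $C_\xi d\log m$ heavy cells.

*Proof.* By property (B.4), the sum and the number are at most $C_\xi$ times, respectively,

$$\int\min\{\mu,\ \mu^{-1/2}(\det\Gamma)^{3/4}\}\,dz\qquad\text{and}\qquad\int\min\{\mu,\ (\det\Gamma)^{1/2}\}\,dz .$$

The set $s\notin O$ contributes at most $\int_{O^c}n\le CD^p$ to each integral.

For $s\in O$, put $\ell=\sqrt{1+y}\le C\sqrt{\log m}$, and define $u\ge0$ by $e^{y-u^2/2}=\ell$. Then $y\le u^2\le2y$, so $1+u\asymp\ell$. Consequently

$$\int_{|t|>u}\mu(t,s)\,dt\le C(1+u)^{q-2}e^{y-u^2/2}\le C\ell^{q-1}.$$

For $|t|\le u$,

$$\det\Gamma=\det g\,(1+|t|^2+\nabla y^{\mathsf T}g^{-1}\nabla y)\le2\ell^2J^2,\qquad\mu^{-1/2}\le C\ell^{-1/2}e^{(|t|^2-u^2)/4}.$$

Also $\int_{|t|\le u}e^{(|t|^2-u^2)/4}dt\le C\ell^{q-2}$. At a given $s\in O$, the two integrals over $t$ are therefore at most $C\ell^{q-1}J^{3/2}$ and $C\ell^{q+1}J$. Lemma 2 completes the proof. ∎

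#### B.1.5. Unions of cells are nearly optimal

We may assume that $\nu_1$ is not identically 0, since otherwise the union of the light cells will serve. Put $\tilde\rho=\nu_1/\mu$. Let $\rho_*$ equal, on each cell, the infimum of $\tilde\rho$ over that cell.

**Lemma 4.** For every $\lambda>0$, $\mu(\tilde\rho>\lambda)\le(1+C\xi)\,\mu(\rho_*\ge e^{-C\xi}\lambda)$.

*Proof.* The function $\log\nu_1(z)+|z|^2/2$ is convex. With lemma 1, this gives

$$\log\tilde\rho(z')\ge\log\tilde\rho(z)+\langle\nabla\log\tilde\rho(z),z'-z\rangle-C\xi\qquad\text{for }z'\in\mathcal B(z,\xi).$$

Let $E=\{\tilde\rho>\lambda\}$ and $E'=\{\tilde\rho>e^{-C\xi}\lambda\}$. For each $z\in E$, the set $E'$ thus contains one half of $\mathcal B(z,\xi)$, cut by a hyperplane through $z$.

Define the depth $\mathrm{dep}(z)=\inf\{\|z'-z\|_z:z'\notin E'\}$, which is upper semicontinuous. Put

$$E_0=E\cap\{\mathrm{dep}<r_*\},\qquad E_j=\{r_j/(4\kappa)\le\mathrm{dep}\le2\kappa r_j\}\quad(1\le j\le j_0).$$

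The sets $E_1,\dots,E_{j_0}$ are disjoint and lie in $\{\mathrm{dep}\ge r_*\}$.

Fix $z\in E_0$ and $j\ge1$. The half of $\mathcal B(z,r_j)$ that lies in $E'$ contains a $\|\cdot\|_z$-ball of radius $r_j/2$. On the concentric ball of radius $r_j/4$, lemma 1 shows that the depth is between $r_j/(4\kappa)$ and $\kappa(r_j+r_*)$. That smaller ball therefore lies in $E_j$, and so

$$\mu\{E_j\cap\mathcal B(z,r_j)\}\ge c\,r_j^NM(z).$$

Divide by $r_j^NM(z)$ and integrate over $z\in E_0$ against $\mu$. If $z'\in\mathcal B(z,r_j)$, then $z\in\mathcal B(z',\kappa r_j)$ and $M(z)\asymp M(z')$. By Fubini's theorem,

$$\mu(E_0)\le C\int_{E_j}\frac{\mu\{\mathcal B(z',\kappa r_j)\}}{r_j^NM(z')}\,\mu(z')\,dz'\le C\mu(E_j).$$

Averaging over $j$ gives $\mu(E_0)\le C\xi\,\mu(\mathrm{dep}\ge r_*)$. Hence $\mu(E)\le(1+C\xi)\mu(\mathrm{dep}\ge r_*)$. By property (B.4), every cell that meets $\{\mathrm{dep}\ge r_*\}$ lies in $E'$. On such a cell $\rho_*\ge e^{-C\xi}\lambda$. ∎

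#### B.1.6. The dictionary

Put $v'=e^\xi(v+1)+1$. For each $n\in\mathcal F_\xi$, each heavy cell $Q$ and each $1\le j\le j_0$, fix a Borel subset of $Q$ with $\mu$-mass $\min\{\mu(Q),j\xi v'\}$. A region of the dictionary is formed by choosing $n$ and taking the union of

- all light cells,
- a collection of heavy cells of total mass at most $v'$, and
- at most one of the fixed subsets.

For each $n$, lemma 3 bounds the number of such collections by

$$e^{\xi v'}\prod_{Q\text{ heavy}}\{1+e^{-\xi\mu(Q)}\}\le\exp\Big[\xi v'+\sum_{Q\text{ heavy}}\{\xi\mu(Q)\}^{-1/2}\Big]\le\exp(\xi v'+C_\xi d).$$

The choices of $n$ and of the subset add at most $C_\xi d$ to the logarithm. Each region has $\mu(A)\le(1+\xi)v'+C_\xi d$, provided that the collection and the subset together have mass at most $(1+\xi)v'$.

Now take $G$ and the corresponding $n$ from section B.1.1. Formula (3.3), applied under $\mu$ to $\tilde\rho$ and to $\rho_*$, combines with lemma 4 and inequality (B.1) to give

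$$\max_{\mu(\psi)\le v'}\int\psi\rho_*\mu\ \ge\ (1-C\xi)\max_{\mu(\psi)\le v'}\nu_1(\psi)\ \ge\ (1-C\xi)\Pi_G(v).$$

Among tests supported on the heavy cells, the maximum on the left is attained by taking cells in decreasing order of $\rho_*$, with at most one cell taken in part. Replace that part by the smallest fixed subset of the same cell that has at least as much mass. This adds mass at most $\xi v'$. Then add all light cells.

The resulting region $A$ belongs to the dictionary and satisfies

$$\nu_1(A)\ge\int_A\rho_*\mu\ge(1-C\xi)\Pi_G(v),\qquad\mu(A)\le(1+\xi)v'+C_\xi d .$$

Inequality (B.1) gives $\nu_0(A)\le(1+C\xi)v+C_\xi d$. Taking $\xi$ to be a small multiple of $\varepsilon$ proves both parts. ∎

### B.2. Proof of proposition 2

Fix a candidate and condition on $S_1,\dots,S_m$. Put $\sigma_i=\sigma_A(S_i)$ and

$$X_i=\mathbb I(\Delta_i=0,\ Z_i\in A)-\sigma_ih_b(T_i).$$

These variables are independent, and $\mathbb E(X_i)\le0$ by equation (3.4). Moreover $|X_i|\le2e^{qb^2/2}\le\Lambda_b$ and $\mathbb E(X_i^2)\le4e^{qb^2}\sigma_i=\Lambda_b\sigma_i/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

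$$\mathbb E\exp(X_i/\Lambda_b)\le\exp\{\sigma_i/(b\Lambda_b)\}.$$

Multiplying over $i$ gives $\mathbb E\exp\{(V_A-U)/\Lambda_b\}\le e^{-\mathrm{pen}}$. Both $\mathbb I(x>0)$ and $x_+$ are at most $\Lambda_be^{x/\Lambda_b}$. By the definition of the penalty, the sum of $\Lambda_be^{-\mathrm{pen}}$ over all candidates is at most $\alpha\gamma$. Both claims follow. ∎
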